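# Sequential Additivity at the First-Order Optimal Error Exponent in Distributionally Robust Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust ranking and selection compares $k$ simulated alternatives by their worst means over $m$ input distributions. Li, Wan, and Hong (2025) proved that a consistent procedure can sample just $k+m-1$ of the $km$ scenarios infinitely often, and no fewer. We determine, to first order, the best worst-case decay rate of the probability of incorrect selection that is compatible with this sequential additivity. For optimality gap $\delta$ and variance $\sigma^2$, we construct a sequentially additive procedure with error exponent at least $\delta^2/(2\sigma^2W^+)$, where $W^+=(\sqrt m+\sqrt{k-1})^2+(\sqrt m+1)^2$. It needs no knowledge of the budget, gap, or variance. No additive procedure can replace $W^+$ by less than $W^+-2\sqrt m-2$, even if it knows the budget. The constant in the earlier guarantee was of order $(k+m)^2$. Our procedure remains additive under heavy tails. Under light tails, its sampling effort on the other scenarios has a nearly exponential tail, whereas this effort can have infinite mean for the earlier procedure. We also show that additivity has a cost: for fixed $m$, it can reduce the exponent by a factor of order $k$ on instances with only two close contenders.

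## 1. Introduction

In ranking and selection (R&S), simulation is used to decide which of finitely many alternatives has the best mean. The subject goes back to Bechhofer (1954) and is surveyed by Hong et al. (2021). When the sampling budget is fixed, procedures are commonly compared by the exponent at which the probability of incorrect selection (PICS) decays with the budget (Glynn and Juneja 2004).

A simulation model depends on input distributions that are rarely known exactly. Distributionally robust R&S (DRR&S; Fan et al. 2020) keeps $m$ candidate input distributions and judges each of $k$ alternatives by its worst mean among them. There are then $km$ scenarios to simulate. The same model appears in the bandit literature as maximin action identification (Garivier et al. 2016).

Only $k+m-1$ scenarios are needed to certify the answer: all scenarios of the best alternative and one unfavorable scenario of each other alternative. This additivity appears in static analyses (Gao et al. 2017, Fan et al. 2020, Wan et al. 2024) and in optimal fixed-confidence allocations (Kaufmann and Koolen 2017). The closest work to ours is Li, Wan, and Hong (2025), who established its sequential form for normal outputs. They show that a consistent procedure must sample at least $k+m-1$ scenarios infinitely often when the second-best alternative is unique. Their main theorem states that a greedy additive allocation (AA) procedure samples exactly that many.

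Their theorem does not bound the effort spent on the remaining scenarios, and they leave the optimal PICS rate open. With gap $\delta$ and common variance $\sigma^2$, the exponent in their PICS bound is at most $\delta^2/(4\sigma^2(k+m-1)^2)$. Li, Nguyen, and Jun (2026) give an instance-dependent fixed-budget guarantee for an elimination procedure, without an additivity requirement. In the slippage configuration its exponent is of order $\delta^2/(\sigma^2km)$, up to logarithms.

Results for traditional R&S show that a prescribed long-run allocation need not come with a good exponent. Li and Wan (2026) prove that tracking the optimal static ratios can force the exponent to be zero. Their remedy reserves a fixed share of the budget for uniform sampling, which in DRR&S would destroy additivity. Moreover, the static oracle cannot in general be matched at every instance (Degenne 2023, Goldberger 2026). We therefore compare procedures by a worst-case normalized exponent, as do Komiyama et al. (2022, 2025) and Khair and Komiyama (2026).

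We address two questions. *How fast can the PICS of an additive procedure decay* (Question 1)? *How soon can such a procedure stop sampling the other scenarios* (Question 2)? Define
$$
W^-=(\sqrt m+\sqrt{k-1})^2+m-1,\qquad W^+=(\sqrt m+\sqrt{k-1})^2+(\sqrt m+1)^2 .
$$

*Additivity limits the exponent.* If an additive procedure guarantees the exponent $\delta^2/(2\sigma^2W)$ at every normal instance, then $W\ge W^-$ (Theorem 1). This holds even if the procedure knows the budget and spends a vanishing fraction of it on additional scenarios.

*The limit is attained to first order.* We construct a checked additive allocation (CAA) procedure that guarantees $W=W^+$ (Theorem 2). Since $W^+/W^-\le 1+2/\sqrt{k+m}$, this answers Question 1 to first order, whatever the relative sizes of $k$ and $m$. Under a common variance, the guaranteed exponent exceeds that of Li, Wan, and Hong (2025) by a factor of more than $(k+m-1)/2$. No sharper analysis of AA can reach our guarantee (Proposition 1).

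*Exact additivity holds quantitatively and without normality.* CAA samples exactly $k+m-1$ scenarios infinitely often whenever the outputs have a finite moment of some order above one. For sub-Gaussian outputs, it samples any other scenario after time $N$ with probability at most $C\exp(-cN/\log^3N)$ (Theorem 3). For AA, the number of observations spent on the other scenarios can have infinite mean (Proposition 1).

*Additivity is costly on some instances.* The largest fraction of the static-oracle exponent that an additive procedure can guarantee is of order $1/(k+m)$, and we locate it within a factor of two. When only two alternatives are close and $m$ is fixed, a non-additive procedure has a guarantee that is better by a factor of order $k$ (Theorem 4).

Section 2 sets up the problem and states the lower bound. Section 3 describes CAA, and Section 4 gives its properties. Section 5 compares it with other procedures, and Section 6 concludes. The proofs are in the E-Companion.

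## 2. Problem Formulation and Preliminaries

There are $k\ge2$ alternatives and $m\ge2$ input distributions, and we write $q=k+m-1$. Scenario $(i,j)$ produces independent copies of an output $X_{ij}$ with mean $\mu_{ij}$, independently of the other scenarios. The best alternative minimizes $\max_j\mu_{ij}$ and is assumed unique. For the analysis only, we choose labels so that $\mu_{i1}=\max_j\mu_{ij}$, alternative 1 is best, and alternative 2 is a second best. The gap is $\delta=\mu_{21}-\mu_{11}>0$. All other ties are allowed.

The outputs are *$\sigma^2$-sub-Gaussian* if $\mathrm E\exp(z(X_{ij}-\mu_{ij}))\le\exp(z^2\sigma^2/2)$ for all real $z$ and all scenarios. This covers normal outputs with unequal variances at most $\sigma^2$. For lower bounds we fix $\sigma$ and use the class $\mathcal G$ of normal instances with common variance $\sigma^2$ and a unique best alternative. The letters $C$ and $c$ denote positive constants that depend only on the instance and may change from line to line.

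Given a budget $N$, a procedure takes at most $N$ observations and selects an alternative $\hat b_N$. It may be adaptive and randomized, and it may depend on $N$. It is *anytime* if its sampling rule does not depend on $N$, in which case all budgets share one infinite run. Its exponent at $\mu$ and its *budget constant* are
$$
\mathcal E(\mu)=\liminf_{N\to\infty}-\frac1N\log\Pr\nolimits_\mu\{\hat b_N\text{ is not the best}\},
\qquad
W=\sup_{\mu\in\mathcal G}\frac{\delta(\mu)^2}{2\sigma^2\,\mathcal E(\mu)} .
$$
A smaller $W$ is better.

**Definition 1.** *An anytime procedure is sequentially additive if, almost surely, exactly $q$ scenarios are sampled infinitely often. A procedure is weakly additive if, at every instance in $\mathcal G$, the number of observations outside its $q$ most-sampled scenarios, divided by $N$, tends to zero in probability.*

Sequential additivity on $\mathcal G$ implies weak additivity. So does convergence of the allocation ratios to a possibly random vector with at most $q$ nonzero entries.

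For $2\le s\le k$, define
$$
a_s=1+\sqrt{\frac{s-1}{m}},\qquad b_s=1+\sqrt{\frac m{s-1}},\qquad A_s=(\sqrt m+\sqrt{s-1})^2 .
$$
These weights follow the classical square-root rule (cf. Dunnett 1955) and satisfy
$$
\frac1{a_s}+\frac1{b_s}=1,\qquad m\,a_s+(s-1)\,b_s=A_s. \tag{1}
$$
In this notation, $W^-=A_k+m-1$ and $W^+=A_k+A_2$.

**Theorem 1 (Necessary Budget under Additivity).** *Every weakly additive procedure has $W\ge W^-$.*

The two terms of $W^-$ have different sources. An additive procedure learns almost nothing about the scenarios it ignores. It must therefore protect all $m(k-1)$ comparisons among the scenarios it does sample, which costs $A_k$. In addition, the data may change late in the run and favor a new alternative. The procedure then needs enough remaining budget to inspect that alternative's $m-1$ ignored scenarios.

The proof is in Section EC.1. It perturbs rarely sampled scenarios, as in Li, Wan, and Hong (2025), and uses a change of measure that varies over time, as in Komiyama et al. (2022).

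## 3. A Checked Procedure and Its Budget Allocation Analysis

### 3.1. The Checked Additive Allocation Procedure

A *certificate* consists of a leader $\ell$ and a witness scenario $(i,j_i)$ for each $i\ne\ell$. Its $q$ scenarios are the witnesses and all scenarios of the leader. CAA keeps sampling one certificate for as long as new data support it. When they do not, it switches for a while to the learning block below.

Every sample mean $\hat X_{ij}$ uses only the fresh observations of the step in which it is computed. The symbol $\Pi$ denotes Euclidean projection onto the probability simplex. Ties are broken by a fixed rule.

**Procedure 1: $\mathrm{Learn}(\mathcal U,u)$.** The inputs are a set $\mathcal U$ of $s\ge2$ alternatives and a weight $u$ that is a power of 4.

1. Set $h=\sqrt u$ and $\eta=u^{-1/4}$. Let $p^1$ be uniform on $\mathcal U$. For each $i\in\mathcal U$, let $y_i^1$ be uniform on $\{1,\dots,m\}$.
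2. For $t=1,\dots,h$, take
$$
n_{ij}^t=1+\left\lfloor h\left(a_sp_i^t+b_s(1-p_i^t)y_{ij}^t\right)\right\rfloor
$$
observations of each scenario $(i,j)$ with $i\in\mathcal U$. Let $\hat X_i^t=(\hat X^t_{ij})_j$ be the sample means, and let $g_i^t=\sum_jy_{ij}^t\hat X_{ij}^t$. Update
$$
p^{t+1}=\Pi(p^t-\eta g^t),\qquad y_i^{t+1}=\Pi(y_i^t+\eta\,p_i^t\hat X_i^t).
$$
3. Return $p=h^{-1}\sum_{t=1}^hp^t$.

The updates are the online gradient steps of Zinkevich (2003). The use of opposing learners goes back to Freund and Schapire (1999) and was applied to pure exploration by Degenne et al. (2019). Weighting the inner update by $p_i^t$ follows counterfactual regret minimization (Zinkevich et al. 2007).

CAA maintains a clock $V$ and scores $S_1,\dots,S_k$. The score $S_i$ measures the evidence against alternative $i$, and $D_i=V-S_i$ is its *deficit*.

**Procedure 2: Checked Additive Allocation (CAA).** Start with $V=0$ and all scores zero. For each epoch $r=1,2,\dots$, set $u=4^r$ and do the following.

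1. *Pilot.* If $r=1$ or a check failed in epoch $r-1$, take $u$ observations of every scenario. Set $j_i=\arg\max_j\hat X_{ij}$ and $\ell=\arg\min_i\hat X_{ij_i}$. Otherwise keep the current certificate.
2. Perform $r$ rounds, each consisting of four steps.
   - (a) *Check.* Skip this step if a check has already failed in this epoch. Otherwise take $\lceil a_ku\rceil$ observations of each scenario of $\ell$ and $\lceil b_ku\rceil$ of each witness. The check passes if $\max_j\hat X_{\ell j}+r^{-1/2}\le\min_{i\ne\ell}\hat X_{ij_i}$, and fails otherwise. If it passes, let $p$ be the point mass at $\ell$.
   - (b) *Learning.* If a check has failed in this epoch, including in this round, let $p=\mathrm{Learn}(\{1,\dots,k\},u)$.
   - (c) *Scoring.* Add $u$ to $V$, and add $u(1-p_i)$ to each $S_i$.
   - (d) *Duels.* While there are two alternatives $i\neq i'$ with $D_i\ge u$ and $D_{i'}\ge u$, let $p=\mathrm{Learn}(\{i,i'\},u)$, add $u(1-p_i)$ to $S_i$, and add $u(1-p_{i'})$ to $S_{i'}$.

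When the budget runs out, CAA selects an alternative with the smallest current score. It is anytime, and its only inputs are $k$ and $m$.

### 3.2. The Roles of Checks, Learning, and Duels

The checks produce additivity, because a correct certificate eventually passes all of them. They cannot produce an exponent on their own, since a moderately unlikely sample path can make one certificate after another fail. The learning blocks keep generating evidence on such paths, at the same first-order cost as a passed check.

The duels prepare for the final selection. Without them, two alternatives could share the lead and both have score $V/2$, which would halve the guarantee. A duel removes weight $u$ from the deficits of two alternatives, much as opposing votes cancel in the majority algorithm of Boyer and Moore (1991). Each round creates only $u$ units of deficit. The duels therefore cost at most about $A_2$ observations per unit of clock time.

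### 3.3. Bounding the Budget

The next lemma holds on every sample path. Its proof is in Section EC.2.

**Lemma 1 (Budget Accounting).**

1. *At the end of epoch $r$, we have $V\le2r4^r$, and at most $Cr4^r$ observations have been taken. Epoch $r$ contains at most $4r$ checks and learning blocks in total, including duels.*
2. *Suppose that observation $N\ge2$ is taken in epoch $r$. Then $4^r\le CN/\log N$. At that time, all alternatives but at most one satisfy $S_i\ge N/W^+-C4^r$.*

## 4. Properties of the Checked Additive Allocation Procedure

The results of this section are proved in Section EC.3.

### 4.1. Properties of the Scores

By Lemma 1, an incorrect selection requires the best alternative to have a large score. The next lemma shows that this is unlikely. Let $\kappa=\delta^2/(2\sigma^2)$.

**Lemma 2 (Evidence against the Best).** *Suppose that the outputs are $\sigma^2$-sub-Gaussian. Let $\Delta$ be the increase in $S_1$ due to one check or learning block of weight $u$, with $\Delta=0$ for a failed check. Conditionally on the history before that check or block,*
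$$
\mathrm E\exp(\kappa\Delta)\le\exp(Cu^{3/4}).
$$

### 4.2. Convergence of PICS

**Theorem 2 (Exponent of CAA).** *If the outputs are $\sigma^2$-sub-Gaussian, then for every $N\ge2$, CAA satisfies*
$$
\mathrm{PICS}\le\exp\left(-\frac{\delta^2N}{2\sigma^2W^+}+\frac{CN}{\log N}\right).
$$
*In particular, its budget constant is at most $W^+$.*

### 4.3. Additive Properties

For an anytime procedure, let $\tau$ be the index of the last observation taken from a scenario that is sampled only finitely often. The total effort spent on such scenarios is at most $\tau$.

**Theorem 3 (Quantitative Sequential Additivity).**

1. *Suppose that every output has a finite absolute moment of some order greater than one. Almost surely, CAA samples exactly $k+m-1$ scenarios infinitely often: all scenarios of alternative 1 and one scenario of each other alternative. Almost surely, it selects alternative 1 at all sufficiently large budgets.*
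2. *If the outputs are sub-Gaussian, then $\Pr\{\tau>N\}\le C\exp(-cN/\log^3N)$ for all $N\ge2$. In particular, all moments of $\tau$ are finite.*

Theorems 1–3 combine to give our main conclusion.

**Corollary 1 (First-Order Optimality).** *Let $W^*$ be the infimum of the budget constant over procedures that are sequentially additive on $\mathcal G$. Then*
$$
W^-\le W^*\le W^+\le\left(1+\frac2{\sqrt{k+m}}\right)W^- .
$$
*The same bounds hold for the infimum over weakly additive procedures.*

Thus, to first order, an additive procedure gains nothing in the worst case from knowing the budget. Nor does it gain from taking $o(N)$ observations, instead of finitely many, outside its $q$ scenarios.

## 5. Comparisons

The results of this section are proved in Section EC.4.

### 5.1. The Greedy Additive Procedure

The AA procedure of Li, Wan, and Hong (2025) starts with one observation per scenario and then performs $\lfloor(N-km)/q\rfloor$ rounds. In each round, the leader is the alternative whose largest cumulative sample mean is smallest. AA samples every scenario of the leader once, and the empirically worst scenario of every other alternative once. It selects the most frequent leader.

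**Proposition 1 (Limitations of AA).**

1. *The budget constant of AA is at least $4q$, and $4q>W^+$.*
2. *Suppose that the outputs are normal with positive variances and that $\mu_{11}<\mu_{ij}<\mu_{i1}$ for some scenario $(i,j)$. Then the number of observations that AA spends on finitely sampled scenarios has infinite mean. In particular, $\mathrm E\,\tau=\infty$.*

The ratio $4q/W^+$ tends to 4 as $k/m\to\infty$. The condition in part 2 holds, for example, in the monotone-means configuration used in the experiments of Li, Wan, and Hong (2025).

### 5.2. The Price of Additivity

Let $\Gamma(\mu)$ be the static-oracle exponent. It is the supremum, over fixed positive allocation ratios, of the exponent at $\mu$ obtained by selecting the smallest worst-case sample mean. For $k\ge3$, let $\mathcal G_2\subset\mathcal G$ consist of the instances with $\mu_{i1}\ge\mu_{21}+\sqrt{2k}\,\delta$ for all $i\ge3$. These instances have only two close contenders.

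**Theorem 4 (Price of Additivity).**

1. *Every weakly additive procedure has $\inf_{\mathcal G}\mathcal E/\Gamma\le4/A_k$. CAA has $\inf_{\mathcal G}\mathcal E/\Gamma\ge4/W^+\ge2/A_k$.*
2. *Let $k\ge3$, and consider procedures whose exponent is positive throughout $\mathcal G$. Every weakly additive one has $\inf_{\mathcal G_2}2\sigma^2\mathcal E/\delta^2\le1/A_k$. Without the additivity requirement, there is one with $\inf_{\mathcal G_2}2\sigma^2\mathcal E/\delta^2\ge1/(4A_2)$.*

Li, Wan, and Hong (2025) show that consistency does not require finding the true worst-case scenarios. Theorem 4 shows what is lost by ignoring scenarios. An ignored scenario may be the only evidence that an alternative is far from optimal, so an additive procedure may keep dividing its budget among $k$ apparent contenders when there are only two.

## 6. Conclusion

One anytime procedure samples the minimum number of scenarios infinitely often, abandons the others at a time with a nearly exponential tail, and attains to first order the best worst-case exponent of any additive procedure.

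Several limitations remain. The bounds on $W^*$ differ by $2\sqrt m+2$, so the exact constant for fixed $k$ and $m$ is open. Optimality is proved for a common variance, and unequal variances should call for different weights. Finally, the remainder in Theorem 2 vanishes slowly relative to $N$. We have run no numerical experiments and make no claim that CAA outperforms existing procedures at moderate budgets.

---

# E-Companion

## EC.1. Technical Supplement to Section 2

In this section we rescale so that $\sigma=1$. Indices are fixed names, so alternative 1 need not be best in every instance considered.

### EC.1.1. Preliminaries

**Lemma 3 (Change of Measure).** *Let $Q_N$ be a law for the run with budget $N$ under which observation $t$, given the past and the sampled scenario $(i_t,j_t)$, is $\mathcal N(\nu_t,1)$. The means $\nu_t$ may depend on this conditioning information and are bounded uniformly in $t$ and $N$. For $\mu\in\mathcal G$, define*
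$$
K_N(\mu)=\tfrac12\sum_t(\nu_t-\mu_{i_tj_t})^2,\qquad
F_N=\{\hat b_N\text{ is not the best under }\mu,\ K_N(\mu)\le xN\}.
$$
*If $\limsup_NQ_N(F_N)>0$, then $\mathcal E(\mu)\le x$.*

*Proof.* Let $X_t$ be observation $t$. The sampling and selection kernels cancel in the likelihood ratio, so
$$
\log\frac{dQ_N}{d\Pr_\mu}=K_N(\mu)+H_N,\qquad H_N=\sum_t(\nu_t-\mu_{i_tj_t})(X_t-\nu_t).
$$
Under $Q_N$, the sum $H_N$ consists of martingale differences and has variance $O(N)$. Hence $Q_N\{H_N>N^{2/3}\}\to0$. Moreover,
$$
\Pr\nolimits_\mu(F_N)\ge\exp(-xN-N^{2/3})\,Q_N\left(F_N\cap\{H_N\le N^{2/3}\}\right).
$$
The last factor is bounded away from zero along a subsequence. ∎

Let $\alpha=1/a_k$ and $\beta=1/b_k$. Then
$$
\alpha+\beta=1,\qquad \frac{\alpha^2}m=\frac{\beta^2}{k-1}=\frac1{A_k}. \tag{2}
$$
Fix $\varepsilon\in(0,\beta)$, $L\ge1$, $M\ge2$, and $0<\varepsilon_2<\dots<\varepsilon_k\le\varepsilon$. We use three kinds of instances in $\mathcal G$.

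- The instance $\lambda$ has $\lambda_{1j}=0$ for all $j$. For $i\ge2$, it has $\lambda_{i1}=\varepsilon_i$ and $\lambda_{ij}=-L$ for $j\ge2$. Its best alternative is 1.
- For $i\ge2$ and any $j$, the instance $\mu^{ij}$ is obtained from $\lambda$ by setting the mean of $(1,j)$ to $\alpha$, that of $(i,1)$ to $\varepsilon_i-\beta$, and that of $(l,2)$ to $M$ for every $l\notin\{1,i\}$. Its best alternative is $i$, with gap $1-\varepsilon_i$.
- For $j'\ge2$, the instance $\mu^{ijj'}$ is obtained from $\mu^{ij}$ by setting the mean of $(i,j')$ to $M$. Its best alternative is 1, with gap $M-\alpha$.

**Lemma 4 (Hard Instances).** *Consider a weakly additive procedure whose exponent is positive throughout $\mathcal G$.*

1. *Some $\mu^{ij}$ has $\mathcal E(\mu^{ij})\le1/(2A_k)$.*
2. *For each $\theta\in(0,1)$, either some $\mu^{ij}$ has $\mathcal E(\mu^{ij})\le\theta/(2A_k)$, or some $\mu^{ijj'}$ has $\mathcal E(\mu^{ijj'})\le(M+L)^2(1-\theta)/(2(m-1))$.*

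*Proof.* Let $\mathcal C$ consist of the $q$ scenarios $(1,j)$, $j\le m$, and $(i,1)$, $i\ge2$. We first show that, under $\lambda$, the number of observations outside $\mathcal C$ is $o(N)$ in probability.

Fix $v\in\mathcal C$. Form $\lambda^v$ from $\lambda$ by changing only the mean of $v$, to $1$ if $v=(1,j)$ and to $-1$ if $v=(i,1)$ with $i\geq2$. The unique best alternative of $\lambda^v$ is 2 in the first case and $i$ in the second. Take $Q_N=\Pr_\lambda$, and let $n_v$ be the final sample size of $v$. Then $K_N(\lambda^v)\le2n_v$ and $Q_N\{\hat b_N=1\}\to1$.

Choose $0<x<\min_v\mathcal E(\lambda^v)/2$. Lemma 3 forces $\Pr_\lambda\{n_v\le xN\}\to0$ for every $v\in\mathcal C$. By weak additivity, with probability tending to one, fewer than $xN$ observations lie outside the $q$ most-sampled scenarios. On the intersection of these events, the $q$ most-sampled scenarios are exactly those of $\mathcal C$. Weak additivity now gives the claim.

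Next let $\theta\in(0,1]$ and $n=\lfloor\theta N\rfloor$. Define a new law $Q_N$ as follows. The first $n$ observations come from $\lambda$. At time $n$, let $(1,J)$ be a least-sampled scenario of alternative 1, and let $(I,1)$ be a least-sampled scenario among $(2,1),\dots,(k,1)$. All later observations come from $\mu^{IJ}$. At the end, let $(I,J')$ be a scenario among $(I,2),\dots,(I,m)$ that received the fewest observations after time $n$.

Let $n_{ij}(n)$ be the sample sizes at time $n$. By (2),
$$
\alpha^2n_{1J}(n)+\beta^2n_{I1}(n)\le\frac{\alpha^2}m\sum_jn_{1j}(n)+\frac{\beta^2}{k-1}\sum_{i\ge2}n_{i1}(n)\le\frac n{A_k}.
$$
Let $R_N$ count the observations outside $\mathcal C$ up to time $n$. By the claim above, $R_N/N\to0$ in $Q_N$-probability. On the event $\{(I,J,J')=(i,j,j')\}$,
$$
2K_N(\mu^{ij})\le\frac n{A_k}+(M+L)^2R_N,\qquad
2K_N(\mu^{ijj'})\le\frac n{A_k}+(M+L)^2\left(R_N+\frac{N-n}{m-1}\right). \tag{3}
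$$

For part 1, take $\theta=1$. Then $\hat b_N=1\ne I$ with probability tending to one. Some pair $(i,j)$ equals $(I,J)$ with probability bounded away from zero along a subsequence. Apply Lemma 3 and the first bound in (3) with any $x>1/(2A_k)$.

For part 2, we modify $Q_N$ slightly to account for the term $n/A_k$ in the second bound of (3). Suppose that the first conclusion of part 2 fails. There are finitely many instances $\mu^{ij}$, so
$$
\theta_0=2A_k\min_{i,j}\mathcal E(\mu^{ij})
$$
exceeds $\theta$, and $\theta_0\le1$ by part 1. For any switching fraction $\theta'<\theta_0$, Lemma 3 and the first bound in (3) show that $Q_N\{\hat b_N\ne I\}\to0$. When $\hat b_N=I$, the selection is incorrect under $\mu^{IJJ'}$. Lemma 3 and the second bound in (3), applied to a triple whose probability stays bounded away from zero along a subsequence, give
$$
\min_{i,j,j'}\mathcal E(\mu^{ijj'})\le\frac{\theta'}{2A_k}+\frac{(M+L)^2(1-\theta')}{2(m-1)} . \tag{4}
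$$
Taking $\theta'=\theta$ gives the second conclusion of part 2 with the additional term $\theta/(2A_k)\le1/2$ on its right-hand side. **This weaker form is the only form of part 2 that we assert and use:** for each $\theta\in(0,1)$,
$$
\min_{i,j}\mathcal E(\mu^{ij})\le\frac{\theta}{2A_k}
\quad\text{or}\quad
\min_{i,j,j'}\mathcal E(\mu^{ijj'})\le\frac{\theta}{2A_k}+\frac{(M+L)^2(1-\theta)}{2(m-1)} . \tag{5}
$$
∎

### EC.1.2. Proof of Theorem 1

We may assume $W<\infty$, so the exponent is positive throughout $\mathcal G$. Take $L=1$ and $\theta=A_k/W^-$. Then $\theta/A_k=(1-\theta)/(m-1)=1/W^-$. The gaps of $\mu^{ij}$ and $\mu^{ijj'}$ are at least $1-\varepsilon$ and $M-1$, respectively. Therefore (5) gives
$$
W\ge W^-\min\left\{(1-\varepsilon)^2,\ \frac{(M-1)^2}{1+(M+1)^2}\right\}.
$$
Let $\varepsilon\to0$ and $M\to\infty$. ∎

## EC.2. Technical Supplement to Section 3

*Proof of Lemma 1.* Step (c) increases each $D_i$ by $up_i$, so it increases $\sum_iD_i$ by $u$. A duel decreases this sum by $u(1-p_i)+u(1-p_{i'})=u$. It keeps both deficits nonnegative, because both were at least $u$. Hence the loop in step (d) terminates, and the total weight of all duels so far never exceeds $V$.

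At the end of epoch $r$, we have $V=\sum_{r'\le r}r'4^{r'}\le2r4^r$. So epoch $r$ has at most $2r$ duels. Each of its rounds has one passed check or one learning block in step (b), and the epoch has at most one failed check. The total is at most $3r+1\le4r$.

By (1), a learning block of weight $u$ on $s$ alternatives takes between $A_su$ and $A_su+km\sqrt u$ observations. The same bounds hold for a check, with $s=k$.

Count a pilot as part of the first round of its epoch. Suppose that observation $N$ is taken in a round of epoch $r$, and let $V_0$ be the clock at the start of that round. At the end of that round the clock is $V_0+4^r$. Adding the costs of scored rounds, duels, pilots, failed checks, and rounding gives
$$
N\le(A_k+A_2)(V_0+4^r)+\sum_{r'\le r}\left[(km+A_k)4^{r'}+4r'km\,2^{r'}\right]\le W^+V_0+C4^r. \tag{6}
$$
Thus $N\le Cr4^r$, which completes part 1 and gives $\log N\le Cr$. Also $N\ge V_0\ge(r-1)4^{r-1}$. These two bounds yield $4^r\le CN/\log N$.

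When the preceding round ended, at most one alternative had a deficit of $4^r$ or more. Scores never decrease, so all other alternatives have $S_i\ge V_0-4^r$ at time $N$. This also holds in the first round, where $V_0=0$. Combining it with (6) proves part 2. ∎

## EC.3. Technical Supplement to Section 4

### EC.3.1. Preliminaries

We use two standard inequalities. First, let $x^{t+1}=\Pi(x^t-\eta z^t)$, where $x^1$ and $x$ lie in the simplex. Then
$$
\sum_t\langle x^t-x,z^t\rangle\le\frac1\eta+\frac\eta2\sum_t\|z^t\|^2 \tag{7}
$$
(Zinkevich 2003). To see this, sum the inequalities $\|x^{t+1}-x\|^2\le\|x^t-x\|^2-2\eta\langle x^t-x,z^t\rangle+\eta^2\|z^t\|^2$ and use $\|x^1-x\|^2\le2$.

Second, let $\xi$ be centered and 1-sub-Gaussian, let $\zeta$ be real, and let $0\le\gamma\le1/4$. With $G$ an independent standard normal variable,
$$
\mathrm E\,e^{\zeta\xi+\gamma\xi^2}
=\mathrm E\,e^{(\zeta+\sqrt{2\gamma}G)\xi}
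\le\mathrm E\,e^{(\zeta+\sqrt{2\gamma}G)^2/2}
=\frac{e^{\zeta^2/(2(1-2\gamma))}}{\sqrt{1-2\gamma}}
\le\sqrt2\,e^{(1+4\gamma)\zeta^2/2}. \tag{8}
$$

### EC.3.2. Proof of Lemma 2

*Checks.* We have $\Delta=0$ unless $\ell\ne1$ and the check passes, in which case $\Delta=u$. If $\ell\ne1$, passing requires $\hat X_{\ell1}-\hat X_{1j_1}\le0$. This difference has mean at least $\delta$. By (1), it is sub-Gaussian with parameter at most $\sigma^2(1/a_k+1/b_k)/u=\sigma^2/u$. The check therefore passes with probability at most $e^{-\kappa u}$, and $\mathrm E\,e^{\kappa\Delta}\le2$.

*Learning blocks.* If $1\notin\mathcal U$, then $\Delta=0$. Otherwise put $w_t=h(1-p_1^t)$, so that $\Delta=\sum_tw_t\le u$. All sums over $i$ below range within $\mathcal U$. Define
$$
Z_t=\sum_{i\ne1}p_i^t\hat X_{i1}^t-(1-p_1^t)g_1^t
=\Big(\sum_ip_i^tg_i^t-g_1^t\Big)+\sum_{i\ne1}p_i^t\big(\hat X_{i1}^t-g_i^t\big).
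$$
Apply (7) to $p^t$, comparing with the point mass at alternative 1. Apply it also to each $y_i^t$ with $i\ne1$, comparing with the point mass at scenario 1. Since $(g_i^t)^2\le\sum_jy_{ij}^t(\hat X_{ij}^t)^2$ and $(p_i^t)^2\le p_i^t$, adding the results gives
$$
\sum_tZ_t\le\frac s\eta+\frac\eta2\sum_{t,i,j}(y_{ij}^t+p_i^t)(\hat X_{ij}^t)^2 .
$$
Because $a_s,b_s\ge1$, we have $n_{ij}^t\ge h\max\{p_i^t,y_{ij}^t\}$. Multiplying by $h$ therefore gives
$$
h\sum_tZ_t\le s\,u^{3/4}+\eta\sum_{t,i,j}n_{ij}^t(\hat X_{ij}^t)^2 .
$$

Write $\hat X_{ij}^t=\mu_{ij}+\sigma\xi_{ij}^t/\sqrt{n_{ij}^t}$. Given the history before step $t$, the variables $\xi_{ij}^t$ are independent, centered, and 1-sub-Gaussian. We have $n_{ij}^t(\hat X_{ij}^t)^2\le2n_{ij}^t\mu_{ij}^2+2\sigma^2(\xi_{ij}^t)^2$ and $\sum_{t,i,j}n_{ij}^t\le(A_k+km)u$. Hence
$$
h\sum_tZ_t\le Cu^{3/4}+2\eta\sigma^2\sum_{t,i,j}(\xi_{ij}^t)^2. \tag{9}
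$$

We next bound $Z_t$ from below. Since $\mu_{i1}\ge\mu_{1j}+\delta$ for all $i\ne1$ and all $j$,
$$
hZ_t\ge\delta w_t+\sigma\sum_{i,j}d_{ij}^t\xi_{ij}^t. \tag{10}
$$
Here $d_{i1}^t=hp_i^t/\sqrt{n_{i1}^t}$ for $i\ne1$, $d_{1j}^t=-w_ty_{1j}^t/\sqrt{n_{1j}^t}$, and all other coefficients are zero. The sample sizes satisfy $n_{i1}^t\ge a_shp_i^t$ and $n_{1j}^t\ge b_sw_ty_{1j}^t$. So (1) gives
$$
\sum_{i,j}(d_{ij}^t)^2\le\sum_{i\ne1}\frac{hp_i^t}{a_s}+\sum_j\frac{w_ty_{1j}^t}{b_s}=w_t. \tag{11}
$$

Put $\gamma=2\eta\delta$. If $\gamma>1/4$, then $u^{1/4}<8\delta$, and the lemma follows from $\kappa\Delta\le\kappa u\le8\delta\kappa u^{3/4}$. Assume therefore that $\gamma\le1/4$, and define
$$
Y_t=\sum_{i,j}\left(-\frac\delta\sigma d_{ij}^t\xi_{ij}^t+\gamma(\xi_{ij}^t)^2\right)-(1+4\gamma)\kappa w_t .
$$
The quantities $w_t$ and $d_{ij}^t$ are determined before step $t$. By (8) and (11), the conditional expectation of $e^{Y_t}$ is at most $2^{km/2}$. Thus $\mathrm E\exp(\sum_tY_t)\le2^{kmh/2}$.

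Combine (9) and (10), and multiply by $\delta/\sigma^2$. This gives
$$
2\kappa\Delta\le Cu^{3/4}+\sum_tY_t+(1+4\gamma)\kappa\Delta .
$$
Since $\gamma\Delta\le2\delta u^{3/4}$, it follows that $\kappa\Delta\le Cu^{3/4}+\sum_tY_t$. Taking exponential moments and using $h\le u^{3/4}$ proves the lemma. ∎

### EC.3.3. Proof of Theorem 2

Number the checks and learning blocks of the infinite run consecutively. Let $u_n$ be the weight of the $n$th one, and let $\Delta_n$ be the resulting increase in $S_1$. The weight $u_n$ is known before the $n$th one starts. With $C_0$ the constant of Lemma 2, the process
$$
M_n=\exp\Big(\sum_{l\le n}\big(\kappa\Delta_l-C_0u_l^{3/4}\big)\Big)
$$
is therefore a nonnegative supermartingale with $M_0=1$.

Suppose that $\hat b_N\ne1$ and that observation $N$ is taken in epoch $r$. Then $S_1\ge S_{\hat b_N}$ at time $N$. The bound in part 2 of Lemma 1 applies to at least one of these two scores, so $S_1\ge N/W^+-C4^r$. By part 1 of that lemma, the sum of $u_l^{3/4}$ through epoch $r$ is at most $\sum_{r'\le r}4r'4^{3r'/4}\le C4^r$. Since $4^r\le CN/\log N$,
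$$
\{\hat b_N\ne1\}\subseteq\left\{\sup_nM_n\ge\exp\left(\frac{\kappa N}{W^+}-\frac{CN}{\log N}\right)\right\}.
$$
Ville's inequality, $\Pr\{\sup_nM_n\ge x\}\le1/x$, completes the proof. ∎

### EC.3.4. Proof of Theorem 3

The *margin* of a certificate is $\min_{i\ne\ell}\mu_{ij_i}-\max_j\mu_{\ell j}$. Call the certificate *valid* if its margin is positive, which forces $\ell=1$. There are finitely many certificates, so the smallest positive margin $\delta_0$ exists, and $\delta_0\le\delta$. Fix $r_0$ with $r_0^{-1/2}\le\delta_0/2$.

Call epoch $r$ *accurate* if every sample mean computed in its pilot and checks is within $r^{-1/2}/4$ of its true mean. An accurate epoch $r\ge r_0$ has three properties.

- A valid certificate passes every check, since its empirical margin is at least $\delta_0-r^{-1/2}/2\ge r^{-1/2}$.
- An invalid certificate fails its first check, since its empirical margin is at most $r^{-1/2}/2$.
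- A pilot produces a valid certificate. Its errors are at most $\delta/8$, so the leader is 1 and each witness has mean at least $\mu_{i1}-\delta/4>\mu_{11}$.

Suppose that all epochs from some $r\ge r_0$ onward are accurate. The certificate of epoch $r$ is then either valid and kept, or replaced by a valid one at the start of epoch $r+1$. In both cases, one valid certificate passes every check from epoch $r+1$ onward. There is no pilot after epoch $r+1$.

From epoch $r+1$ onward, step (c) uses the point mass at alternative 1. The deficits $D_i$ with $i\ne1$ therefore never increase again, and by Lemma 1 they remain at most $2r4^r$. Every duel involves such an alternative. Hence no duel occurs in an epoch $r'$ with $4^{r'}>2r4^r$.

Consequently, the scenarios sampled infinitely often are exactly those of the final certificate. The score $S_1$ is eventually constant and the other scores diverge, so $\hat b_N=1$ for all large $N$. Moreover, every observation outside the final certificate belongs to an epoch $r'$ with $4^{r'}\le4r4^r$. This implies $r'\le2r$, and Lemma 1 gives
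$$
\tau\le C_1r^24^r \tag{12}
$$
for a constant $C_1$.

It remains to bound the probability of an inaccurate epoch. The pilot and checks of epoch $r$ compute at most $(r+1)km$ sample means. Each uses a predetermined number, at least $4^r$, of fresh observations.

For part 1, choose $\omega\in(1,2]$ such that all outputs have finite absolute moments of order $\omega$. For independent centered variables, von Bahr and Esseen (1965) show that $\mathrm E|\sum_lU_l|^\omega\le2\sum_l\mathrm E|U_l|^\omega$. By Markov's inequality, epoch $r$ is thus inaccurate with probability at most $Cr^{1+\omega/2}4^{-(\omega-1)r}$. This is summable, so the Borel–Cantelli lemma proves part 1.

For part 2, epoch $r$ is inaccurate with probability at most $2(r+1)km\exp(-4^r/(32\sigma^2r))$. Summing over later epochs and using (12), we obtain
$$
\Pr\{\tau>C_1r^24^r\}\le C\exp(-c4^r/r),\qquad r\ge r_0 .
$$
For large $N$, take the largest $r$ with $C_1r^24^r\le N$. Then $r\le C\log N$ and $4^r\ge cN/\log^2N$, which gives the stated tail bound. Enlarging $C$ covers the remaining $N$. ∎

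### EC.3.5. Proof of Corollary 1

Theorem 1 gives the lower bound, and Theorems 2 and 3 give the upper bound $W^+$. Both $(\sqrt m+1)^2$ and $k+m$ are at most $A_k\le W^-$, and hence so is their geometric mean. Therefore
$$
W^+-W^-=2(\sqrt m+1)\le\frac{2W^-}{\sqrt{k+m}} .\qquad ∎
$$

## EC.4. Technical Supplement to Section 5

### EC.4.1. Proof of Proposition 1

We represent each scenario by an infinite stream of observations. We use the standard fact that a random walk with positive drift stays positive forever with positive probability. Equivalently, with positive probability, all running means of a stream stay on the same side of a given level as its mean, provided that the level differs from the mean.

*Part 1.* Let $\sigma=1$. Take $\mu_{i1}=\delta$ for $i\ge2$, and let all other means be zero. Put $T=\lfloor(N-km)/q\rfloor$ and $n=\lfloor T/2\rfloor+1$, and fix $d>0$. Under $Q_N$, let the first $n$ observations of $(1,1)$ have mean $\delta/2+d$, and let the first $n$ observations of $(2,1)$ have mean $\delta/2-d$. All other observations are unchanged.

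Consider the event that, up to sample size $n$, all running means of alternative 2 are below $\delta/2$ and those of $(i,1)$ are above $\delta/2$ for every $i\ne2$. Its $Q_N$-probability is bounded away from zero. Each scenario receives at most one observation per round. On this event, alternative 2 therefore leads in the first $n>T/2$ rounds and is selected.

We have $K_N(\mu)\le n(\delta/2+d)^2$ and $n\le N/(2q)+1$. Applying Lemma 3 and letting $d\to0$ gives $\mathcal E(\mu)\le\delta^2/(8q)$. Hence $W\ge4q$. Finally, $A_k\le2q$ and $A_2<2(m+1)\le2q$, so $W^+<4q$.

*Part 2.* Fix $z\in(\mu_{ij},\mu_{i1})$, and let $Y$ be the first observation of $(i,1)$. Let $F$ be the event that the following conditions hold:

- All running means of all scenarios of alternative 1 stay below $\mu_{ij}$.
- The first observation of every $(i,l)$ with $l\notin\{1,j\}$ is below $\mu_{ij}$.
- All running means of the stream of $(i,1)$, with its first observation removed, exceed $z$.

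The event $F$ has positive probability. It is independent of $Y$ and of the stream of $(i,j)$.

On $F\cap\{\mu_{ij}<Y<z\}$, the running mean of $(i,1)$ is always at least $Y$. So alternative $i$ never leads. Let $T$ be the first sample size at which the running mean of $(i,j)$ is below $Y$. It is finite almost surely on this event. Apart from ties, which have probability zero, AA samples $(i,j)$ until its sample size is $T$ and never samples it again.

Condition on $Y=\mu_{ij}+d$ with $d>0$. Then $T$ is the first time that the random walk $U_n=\sum_{l\le n}(Y-X_{ij,l})$, which has drift $d$, is positive. Note that $U_T\ge\max\{U_1,0\}$. If the conditional mean of $T$ is finite, Wald's identity gives
$$
d\,\mathrm E[T\mid Y]=\mathrm E[U_T\mid Y]\ge\mathrm E[\max\{U_1,0\}\mid Y]\ge\sqrt{\mathrm{Var}(X_{ij})/(2\pi)} .
$$
So $\mathrm E[T\mid Y]\ge c/d$ whether or not this mean is finite. The density of $Y$ is bounded away from zero on $(\mu_{ij},z)$. The expected effort on finitely sampled scenarios is therefore at least
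$$
c\,\Pr(F)\int_0^{z-\mu_{ij}}\frac{\mathrm dx}{x}=\infty .\qquad ∎
$$

### EC.4.2. Proof of Theorem 4

Again let $\sigma=1$.

*Part 1.* We first show that $\Gamma(\mu)\le\delta^2/8$. Fix positive ratios and $d>\delta/2$. Let $Q_N$ raise the mean of $(1,1)$ by $d$ and lower every mean of alternative 2 by $d$. Under $Q_N$, the static rule selects alternative 1 with probability tending to zero, and $K_N(\mu)\le Nd^2/2$. Lemma 3 gives the claim as $d\downarrow\delta/2$. The statement about CAA now follows from Theorem 2 and $A_2\le A_k$.

For the upper bound, note that $\Gamma>0$ on $\mathcal G$, because equal allocation has a positive exponent. We may therefore assume that the procedure's exponent is positive throughout $\mathcal G$. Take $L=M$ in Section EC.1. By part 1 of Lemma 4, some $\mu^{ij}$ has exponent at most $1/(2A_k)$.

To bound $\Gamma(\mu^{ij})$ from below, fix $\rho\in(0,1)$. Give every scenario the ratio $\rho/(km)$, and give each of $(1,j)$ and $(i,1)$ an additional $(1-\rho)/2$. Suppose that every sample mean has error less than $(M-1)/2$. Then $(i,1)$ is the empirically worst scenario of alternative $i$, and $i$ beats every alternative outside $\{1,i\}$. If the sample mean of $(i,1)$ is also below that of $(1,j)$, the selection is correct. Gaussian tail bounds thus give
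$$
\Gamma(\mu^{ij})\ge\min\left\{\frac{(1-\rho)(1-\varepsilon)^2}8,\ \frac{\rho(M-1)^2}{8km}\right\}.
$$
Taking $M$ large shows that $\inf_{\mathcal G}\mathcal E/\Gamma\le4/(A_k(1-\rho)(1-\varepsilon)^2)$. Now let $\rho,\varepsilon\to0$.

*Part 2.* If $M\ge\sqrt{2k}+1$, every $\mu^{ij}$ belongs to $\mathcal G_2$ after relabeling. Part 1 of Lemma 4, with $\varepsilon\to0$, gives the bound for weakly additive procedures.

For the other bound, consider the following procedure. It takes $\lfloor N/(2km)\rfloor$ observations of each scenario and keeps the two alternatives with the smallest worst-case sample means. It then runs CAA on those two with the remaining budget, which is at least $N/2$.

At every instance, the best alternative is kept if all screening errors are less than $\delta/2$. This fails with exponentially small probability. On $\mathcal G_2$, errors less than $\sqrt{2k}\,\delta/2$ suffice. There, the probability of discarding the best has exponent at least
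$$
\frac1{2km}\cdot\frac{2k\delta^2}{8}=\frac{\delta^2}{8m}\ge\frac{\delta^2}{8A_2}.
$$

For two alternatives, $W^+=2A_2$. Each pair containing the best has gap at least $\delta$, and there are finitely many such pairs. By Theorem 2, the probability of keeping the best and then failing to select it has exponent at least $\delta^2/(8A_2)$. The procedure therefore has a positive exponent throughout $\mathcal G$, and it satisfies $2\mathcal E/\delta^2\ge1/(4A_2)$ on $\mathcal G_2$. ∎
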